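\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{assumptionLR}{Assumption LR}
\newcommand{\tb}[1]{\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fU}{\mathcal{U}}
\newcommand{\fV}{\mathcal{V}}
\newcommand{\fJ}{\mathcal{J}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Linear $Q$-Learning Can Fail in Linear MDPs:\\ Oscillation and Divergence Arbitrarily Close to a Lookup Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$Q$-learning converges with a lookup table. With linear features and a near-greedy behavior policy, it is in general known only to stay bounded. Linear MDPs have been regarded as a setting in which boundedness improves to convergence. We show that it does not. Consider $\epsilon$-greedy or $\epsilon$-softmax behavior over $m$ actions and any discount factor with $\gamma^2>\epsilon/m$. For every $\eta>0$, we construct a finite MDP and a feature matrix within $\eta$ of the identity in spectral norm on which unmodified linear $Q$-learning, with high probability, oscillates forever and has a suboptimal greedy policy nearly all the time. The instance is a linear MDP, and the optimal action value function is the only solution of its projected Bellman equation. The threshold $\epsilon/m$ is sharp. If $\gamma^2>1-\epsilon+\epsilon/m$, the same construction diverges. In the other direction, convergence always survives when the Gram matrix of the features is within $(1-\gamma)/(1+\gamma)$ of the identity in the infinity norm. The counterexamples rest on a reduction of the stochastic algorithm, valid for all time, to a four-dimensional relaxation oscillator.
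\end{abstract}

\section{Introduction}

$Q$-learning \citep{watkins} is the basic method for learning the optimal action value function $q_*$ in reinforcement learning. With a lookup table it converges under any behavior that keeps exploring \citep{tsitsiklis}. With linear features and a fixed behavior policy it can diverge \citep{baird}.

\citet{meyn} shows that a near-greedy behavior policy prevents this divergence. \citet{liu25} make the result quantitative and set two guarantees side by side. If the feature matrix $X$ is the identity, the iterates converge to $q_*$ in $L^2$. For general $X$, they converge to a bounded set. Boundedness says nothing about the policy that is learned, so one wants to know how good the features must be for the bounded set to shrink to $q_*$.

It is not enough that the features can represent $q_*$, because the algorithm may settle at another equilibrium \citep{gopalan,mehta}. The natural next candidate is the linear MDP \citep{yang,jin}, the standard model in which learning with linear features is tractable. It has no other equilibrium, and \citet{mehta} list it with the tabular case as a setting in which the mean dynamics are known to converge.

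We prove that \tb{linear $Q$-learning can fail to converge in linear MDPs}, under the very behavior policies that keep it bounded. The failure occurs with \tb{features arbitrarily close to a lookup table} in spectral norm. The features in our example represent every function exactly and have condition number arbitrarily close to one. Hence no assumption on approximation error, Bellman completeness or the conditioning of $X$, short of exact orthogonality, can reduce the bounded set of \citet{liu25} to a point for all MDPs. We find the exact threshold on the discount factor at which this failure begins. Table~\ref{tab} compares our examples with earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{c|c|ccc|c}
\hline
& Behavior & $q_*$ realizable & Linear MDP & $X\approx I$ & Failure\\\hline
\citet{baird} & fixed & \checkmark & \checkmark & & divergence\\
\citet{gopalan} & $\epsilon$-greedy & \checkmark & & & wrong limit\\
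\citet{mehta} & $\epsilon$-softmax & \checkmark & & & wrong limit\\\hline
Theorem~\ref{thm:osc} & $\epsilon$-greedy, $\epsilon$-softmax & \checkmark & \checkmark & \checkmark & oscillation\\
Theorem~\ref{thm:div} & any $\epsilon$-exploring & \checkmark & \checkmark & \checkmark & divergence\\\hline
\end{tabular}
\caption{\label{tab}Failures of linear $Q$-learning. ``$X\approx I$'' is checked if $\norm{X-I}_2$ can be made arbitrarily small. The other terms are defined in Section~\ref{sec:bg}.}
\end{table}

With no wrong equilibrium available, a counterexample has to keep moving forever. We build one from the mechanism that \citet{liu25} isolate in their weighted Bellman operator: without count-based learning rates, the current values determine how fast each value is learned. Their pseudo-contraction lemma shows that this feedback is harmless when $X=I$. We show that a small rank-two perturbation of $X$ turns it into \tb{a relaxation oscillator}. As a by-product, we identify a different sense of closeness to a lookup table in which convergence does persist.

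\section{Background}\label{sec:bg}

\tb{Notations.} The symbols $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ denote vector norms and the matrix norms they induce. For an index set $B$, $\one_B$ is its indicator vector and $\bar y_B$ is the mean of a vector $y$ over $B$. We write $y^+=\max\{y,0\}$.

We consider a finite Markov Decision Process (MDP) with reward function $r$, transition function $p$ and discount factor $\gamma\in(0,1)$. Each state has either $m\ge2$ actions or a single action. Repeating a single action $m$ times with the same feature gives a common action set and does not change the iterates below. The function $q_*$ is the unique fixed point of
\[
\textstyle(\fT q)(s,a)\doteq r(s,a)+\gamma\sum_{s'}p(s'|s,a)\max_{a'}q(s',a').
\]

\tb{Linear $Q$-Learning.} The feature matrix $X$ has one row $x(s,a)^\top$ for each state action pair. With $q_t\doteq Xw_t$, the update is
\[
\textstyle w_{t+1}=w_t+\alpha_t\big(r(S_t,A_t)+\gamma\max_{a}q_t(S_{t+1},a)-q_t(S_t,A_t)\big)\,x(S_t,A_t).
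\]
Tabular $Q$-learning is the case $X=I$. We write $K\doteq XX^\top$ for the Gram matrix.

\tb{Behavior Policies.} Let
\[
p_-\doteq\epsilon/m,\qquad p_+\doteq1-\epsilon+\epsilon/m.
\]
A behavior policy is \emph{$\epsilon$-exploring} if, given the past, each available action has probability at least $p_-$. In a state with $m$ actions, each then has probability at most $p_+$. Two examples are the $\epsilon$-greedy policy, with any tie-breaking, and the $\epsilon$-softmax policy
\[
\mu_w(a|s)=\frac{\epsilon}{m}+(1-\epsilon)\frac{\exp(\kappa_wx(s,a)^\top w)}{\sum_b\exp(\kappa_wx(s,b)^\top w)},\qquad \kappa_w\ge\frac{\kappa_0}{\max\{1,\norm{w}_2\}}.
\]
Equality gives the adaptive temperature of \citet{meyn} and \citet{liu25}. The fixed temperature $\kappa_w=\kappa_0$ is also allowed.

\tb{Linear MDPs.} We say that $q_*$ is \emph{realizable} if it lies in the column space of $X$. An MDP with features $X$ is a \emph{linear MDP} \citep{jin} if $r$ lies in that column space and $p(\cdot|s,a)=\sum_ix_i(s,a)\psi_i$ for some signed measures $\psi_i$. Then $\fT q$ lies in the column space for every $q$, which gives Bellman completeness. It follows that the projected Bellman equation $X^\top D(\fT Xw-Xw)=0$ forces $Xw=q_*$ for every positive diagonal $D$. Every MDP with a square invertible $X$ is a linear MDP. A linear MDP is a \emph{soft aggregation model} if all $x(s,a)$ and all $\psi_i$ are probability vectors.

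\section{Main Results}

\begin{assumption}\label{as:chain}
Under uniformly random actions, the state process is an irreducible aperiodic Markov chain.
\end{assumption}
\begin{assumptionLR}
$\alpha_t=\alpha/(t+t_0)^{\epsilon_\alpha}$ with $\alpha>0$, $t_0\ge1$ and $\epsilon_\alpha\in(0.5,1]$.
\end{assumptionLR}

Call a time step $t$ \emph{bad} if $\norm{q_t-q_*}_\infty\ge1/2$ and there is a state $s$ in which every $q_t$-greedy action $a$ has $q_*(s,a)\le\max_bq_*(s,b)-\gamma/2$.

\begin{theorem}[Oscillation Near a Lookup Table]\label{thm:osc}
Let $m\ge2$ and $\gamma,\epsilon,\eta\in(0,1)$ with $\gamma^2>\epsilon/m$. There are a finite MDP with $|r|\le2$ that satisfies Assumption~\ref{as:chain}, and a square nonnegative matrix $X$ with
\begin{equation}\label{eq:near}
\norm{X-I}_2\le\eta,\qquad\operatorname{rank}(X-I)=2,
\end{equation}
such that the following holds. Let the behavior policy be $\epsilon$-greedy, or $\epsilon$-softmax with sufficiently large $\kappa_0$. Let $w_0=0$, and let Assumption LR hold with sufficiently large $t_0$. Then with probability at least $1-\eta$, the sequence $\{w_t\}$ does not converge and
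\[
\liminf_{T\to\infty}\frac{\sum_{t\le T}\alpha_t\one\{t\text{ is bad}\}}{\sum_{t\le T}\alpha_t}\ge1-\eta.
\]
\end{theorem}
The proof is in Section~\ref{sec:osc}. The boundedness theorems of \citet{meyn} and \citet{liu25} require $\epsilon<(1-\gamma)^2/((1-\gamma)^2+\gamma^2)$. When $\gamma\ge1/2$, every such $\epsilon$ is covered by Theorem~\ref{thm:osc}.

\begin{theorem}[Divergence Near a Lookup Table]\label{thm:div}
Let $m\ge2$, $\epsilon\in(0,1]$ and $\gamma,\eta\in(0,1)$ with $\gamma^2>1-\epsilon+\epsilon/m$. There are a finite MDP with $|r|\le2$ that satisfies Assumption~\ref{as:chain}, and a square nonnegative $X$ satisfying \eqref{eq:near}, such that the following holds. Let the behavior policy be $\epsilon$-exploring, let $w_0=0$, and let Assumption LR hold with sufficiently large $t_0$. Then $\norm{w_t}_2\to\infty$ with probability at least $1-\eta$. In particular, $\E[\norm{w_t}_2^2]\to\infty$.
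\end{theorem}
The proof is in Section~\ref{sec:div}. The theorem applies to the common choice $\gamma=0.99$, $\epsilon=0.1$.

The dimension of $X$ equals the number of state action pairs in both theorems. It can be made arbitrarily small relative to that number by attaching to each state an independent random label that the features ignore. Signed measures are not essential either.

\begin{corollary}\label{cor}
Theorems~\ref{thm:osc} and~\ref{thm:div} remain true if the conditions on $X$ are replaced by the requirement that the instance be a soft aggregation model.
\end{corollary}
The proof is in Appendix~\ref{app:cor}. It uses more features than state action pairs. The next theorem gives two ways to exclude these failures.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions~\ref{as:chain} and LR hold, and let the behavior policy be $\epsilon$-exploring. Then $q_t\to q_*$ almost surely, from every $w_0$, in each of the following cases.\\
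(1) $\gamma^2<\epsilon/m$, $X$ has full column rank, and $q_*$ is realizable.\\
(2) $X$ is square and $\norm{K-I}_\infty<(1-\gamma)/(1+\gamma)$.
\end{theorem}
The proof is in Section~\ref{sec:conv}. Case (1) shows that the threshold in Theorem~\ref{thm:osc} is sharp. Case (2) shows that the tabular theorem is robust in the infinity norm, with a radius that depends only on $\gamma$. By Theorem~\ref{thm:osc}, there is no such radius in the spectral norm. Case (2) also implies that the size of our MDPs must grow as $\eta\to0$.

\tb{The Construction.} One family of instances serves for both counterexamples. Its parameters are $\delta,\varphi\in(0,1)$, $c\in\{0,1\}$, and positive integers $n,n',k_J,k_U,M,N$. Put
\[
\iota\doteq\gamma^{n+1}/2,\qquad\theta\doteq0.1\,e^{-0.1}.
\]
The MDP has a root, a tail, two locks, and four blocks of states $\fU,\fJ,\fL,\fV$ with
\[
|\fU|=2k_UN,\qquad|\fJ|=|\fL|=k_JN,\qquad|\fV|=N.
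\]
Only the states of the locks have $m$ actions. Moving to a block means moving to a uniformly random state of it. Moving to a lock or to the tail means moving to its first state.

A \emph{lock} of length $n$ with level $y_0$ and destination $B$ has states $s_1,\dots,s_n$. Action $1$ pays $0$ and moves from $s_k$ to $s_{k+1}$, or from $s_n$ to $B$. Every other action at $s_k$ moves to the tail and pays $\gamma^{n+1-k}y_k$, where $y_k\doteq y_0+\gamma\delta/(4k)$. The first lock has length $n$, level $1$ and destination $\fV$. The second has length $n'$, level $\gamma\theta$ and destination $\fL$. The other states behave as follows, and $S_0$ is the root.
\begin{center}
\begin{tabular}{c|c|l}
\hline
State & Reward & Successor\\\hline
root & $0$ & $\fU$ with probability $\varphi$, otherwise the second lock\\
$\fU$ & $-c\iota$ & the first lock or the tail, with probability $1/2$ each\\
$\fV$ & $2$ & the tail\\
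$\fL$ & $0$ & $\fJ$\\
$\fJ$ & $0$ & the tail\\
tail ($M$ states) & $0$ & the next state of the tail, and finally the root\\\hline
\end{tabular}
\end{center}
All states communicate with the root, and there are cycles of lengths $M+2$ and $M+3$. So Assumption~\ref{as:chain} holds.

The features are tabular, $(Xw)_i=w_i$, except on two blocks:
\begin{equation}\label{eq:X}
(Xw)_i=w_i+\bar w_\fU/\iota\quad(i\in\fJ),\qquad (Xw)_i=w_i+4(\bar w_\fJ+\bar w_\fU/\iota)\quad(i\in\fV).
\end{equation}
Thus $X$ is nonnegative and invertible, and $X-I$ has rank two. We always require
\begin{equation}\label{eq:size}
k_J\ge1000/\delta,\qquad\iota^2k_U\ge k_J^2.
\end{equation}
The matrix $\one_A\one_B^\top/|B|$ has spectral norm $\sqrt{|A|/|B|}$. Hence \eqref{eq:size} gives
\begin{equation}\label{eq:norm}
\norm{X-I}_2\le k_J^{-1/2}+4k_J^{-1/2}+4k_J^{-1}\le9/\sqrt{k_J}.
\end{equation}

\tb{The Reduced System.} Let $0=T_0<T_1<\cdots$ be the visits to the root. Episode $k$ consists of the steps $T_k\le t<T_{k+1}$. We say that it \emph{covers} the interval $[\tau_k,\tau_{k+1})$, where $\tau_k\doteq\frac{\varphi}{|\fU|}\sum_{l<k}\alpha_{T_l}$. On this clock the algorithm will follow
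\begin{equation}\tag{R}\label{eq:R}
\begin{aligned}
\dot u&=\max\{v,1\}-c-u+e_1, &\qquad \dot h&=\beta\,(-j+e_2), &\qquad j&\doteq u+h,\\
\dot\ell&=\beta\,(j-\ell+e_3), & \dot g&=\lambda\,(2-v+e_4), & v&\doteq4j+g.
\end{aligned}
\end{equation}
Here the $e_i(\tau)$ are errors, and the rates satisfy $\lambda(\tau)\in[\lambda_-,\lambda_+]$ and $\beta(\tau)\in[\beta_-,\beta_+]$, where
\[
\lambda_\pm\doteq k_Up_\pm^n,\qquad\beta_\pm\doteq\frac{2k_U(1-\varphi)}{k_J\varphi}\,p_\pm^{n'}.
\]
We measure errors against
\[
\rho(\tau)\doteq\max\Big\{1,\ \tfrac15\max_{\tau'\le\tau}\norm{(u,h,\ell,g)(\tau')}_\infty\Big\}.
\]

\begin{theorem}[Reduction]\label{thm:red}
Fix $\eta\in(0,1)$ and all parameters other than $M,N$, subject to \eqref{eq:size}. Take $M$, then $N$, then $t_0$ in Assumption LR sufficiently large. Let $w_0=0$ and let the behavior policy be $\epsilon$-exploring. With probability at least $1-\eta$, there are a locally Lipschitz path $(u,h,\ell,g)$ and rates $\lambda,\beta$ with the following properties, where $\tau_*\doteq N^{-1/2}$.\\
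(1) On $[0,\tau_*]$ we have $\norm{(u,h,\ell,g)}_\infty\le\delta$. After $\tau_*$, \eqref{eq:R} holds almost everywhere with $|e_i|\le\delta\rho$.\\
(2) If $t$ belongs to the episode covering $\tau$, the mean of $q_t$ over $\fV$ is within $\delta\rho(\tau)$ of $v(\tau)$.\\
(3) Suppose the behavior is $\epsilon$-greedy, or $\epsilon$-softmax with sufficiently large $\kappa_0$. Whenever $\tau\ge\tau_*$ and $\rho(\tau)=1$,
\begin{equation}\tag{G}\label{eq:G}
\begin{aligned}
v\le1-\delta&\implies\lambda\le2\lambda_-, &\qquad v\ge1+\delta&\implies\lambda\ge\lambda_+/2,\\
\ell\le\theta-\delta&\implies\beta\le2\beta_-, & \ell\ge\theta+\delta&\implies\beta\ge\beta_+/2.
\end{aligned}
\end{equation}
If also $v(\tau)\le1-\delta$, then action $1$ is not greedy in any state of the first lock during the episode covering $\tau$.
\end{theorem}
The proof is in Section~\ref{sec:red}.

The oscillation can be read from \eqref{eq:R} and \eqref{eq:G}. The variable $v$ estimates the prize behind the first lock. Once $v$ exceeds $1$, the agent goes through that lock, and the estimate $u$ in front of it rises. Through the features, this inflates the estimate $j$ of the worthless block behind the second lock. After a delay, set by $\ell$, the agent goes through the second lock and corrects $j$. The features pass this correction to $v$ faster than the prize can be relearned. The agent abandons the first lock, and the cycle starts again.

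\section{Related Works}

The closest positive results are the almost sure bound of \citet{meyn} and its nonasymptotic versions \citep{liu25,liu26}. They hold without Bellman completeness and conclude convergence to a bounded set. Theorem~\ref{thm:osc} shows that adding Bellman completeness does not give convergence to a point. Other algorithms do find near-optimal values in linear MDPs. Examples are the phased methods of \citet{yang}, least-squares value iteration \citep{jin}, and $Q$-learning with a target network and truncation \citep{chen23}. Each of them solves a regression or evaluation problem before changing its targets.

The closest negative result is that of \citet{mehta}, who find two solutions of the projected Bellman equation with realizable features. \citet{gopalan} exhibit suboptimal limits and oscillating policies under $\epsilon$-greedy behavior. Wrong equilibria of these kinds cannot occur in a linear MDP. The features of \citet{baird} span all value functions, so divergence under Bellman completeness is classical for a fixed behavior policy. That is the instability which near-greedy behavior removes. Theorem~\ref{thm:osc} finds a failure that remains, and Theorems~\ref{thm:osc} and~\ref{thm:div} bring both kinds of failure arbitrarily close to $X=I$.

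Sufficient conditions for convergence under a fixed behavior policy are given by \citet{melo}, \citet{chen22} and \citet{lee}. Theorem~\ref{thm:conv}(1) adapts the quadratic Lyapunov argument of the first two to changing behavior, and we include it to establish sharpness. \citet{achiam} propose diagonal dominance of the Gram matrix as a stability condition. Their condition involves the sampling distribution, whereas Theorem~\ref{thm:conv}(2) does not. \citet{brand} obtain convergence of nonlinear on-policy evaluation from a well-conditioned Gram matrix. Our examples show that for control no bound above one on the condition number works for all MDPs.

Our locks are a version of the chains used in lower bounds for exploration \citep{koenig}. We use them as switches for learning speeds. Producing a cycle from slow charging and fast discharge goes back to \citet{vdp}.

\section{Proofs of the Main Results}

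\subsection{Proof of Theorem~\ref{thm:red}}\label{sec:red}
\begin{proof}
Define $\xi_t$ by $w_t=X^\top\xi_t$, so that $q_t=K\xi_t$. Each step changes only one coordinate of $\xi_t$:
\begin{equation}\label{eq:dual}
\textstyle\xi_{t+1}(S_t,A_t)=\xi_t(S_t,A_t)+\alpha_t\big(r(S_t,A_t)+\gamma\max_aq_t(S_{t+1},a)-q_t(S_t,A_t)\big).
\end{equation}
An episode visits each pair at most once. Let $D_k$ be the diagonal matrix of the probabilities, given the history at $T_k$, that episode $k$ visits each pair. Put $R(\tau)\doteq|\fU|D_k/\varphi$ on $[\tau_k,\tau_{k+1})$.

The entries of $R$ equal $1$ on $\fU$. On $\fV$ they equal $\lambda\doteq k_UP_1$, and on $\fJ$ and $\fL$ they equal $\beta\doteq\frac{2k_U(1-\varphi)}{k_J\varphi}P_2$. Here $P_1\in[p_-^n,p_+^n]$ and $P_2\in[p_-^{n'},p_+^{n'}]$ are the probabilities of passing through the two locks once they are entered. Let $F$ be the set of pairs outside the four blocks. On $F$, the entries of $R$ are at least $c_FN$ for some $c_F>0$ that does not depend on $N$.

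We first remove the noise.
\begin{lemma}\label{lem:ode}
Fix the instance and $\omega>0$. For sufficiently large $t_0$, with probability at least $1-\eta$, there is a piecewise linear path $\xi(\tau)$ with $\xi(0)=0$ such that
\begin{equation}\label{eq:ode}
\dot\xi=R\,(\fT q-q+e),\qquad\norm{e}_\infty\le2\omega\,\Xi,
\end{equation}
where $q(\tau)\doteq K\xi(\tau)$ and $\Xi(\tau)\doteq1+\max_{\tau'\le\tau}\norm{\xi(\tau')}_\infty$. Moreover, $\norm{q_t-q(\tau)}_\infty\le\omega\,\Xi(\tau)$ throughout the episode covering $\tau$, for every possible outcome of that episode.
\end{lemma}
The proof is in Appendix~\ref{app:ode}. Along this path, define
\[
u\doteq\bar\xi_\fU/\iota,\qquad h\doteq\bar\xi_\fJ,\qquad\ell\doteq\bar\xi_\fL/\gamma,\qquad g\doteq\bar\xi_\fV.
\]
For $w=X^\top\xi$, \eqref{eq:X} gives
\[
\bar w_\fV=g,\qquad\bar w_\fJ=h+\frac{4g}{k_J},\qquad\frac{\bar w_\fU}{\iota}=u+\frac{k_Jh+4g}{2\iota^2k_U}.
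\]
Since $|h|,|g|\le5\rho$, it follows from \eqref{eq:X} and \eqref{eq:size} that
\begin{equation}\label{eq:means}
\bar q_\fL=\gamma\ell,\qquad\max\big\{|\bar q_\fU/\iota-u|,\ |\bar q_\fJ-j|,\ |\bar q_\fV-v|\big\}\le180\rho/k_J\le\delta\rho/5.
\end{equation}

Next we eliminate the pairs in $F$. Let $z$ collect the four block means of $q$. Block states have a single action, so the restriction of $\fT q$ to $F$ is a function $\fT_F(q_F,z)$. It is $\gamma$-Lipschitz in $(q_F,z)$ for the infinity norm. Hence $\fT_F(\cdot,z)$ has a unique fixed point $Q(z)$, and $Q$ is $1$-Lipschitz.
\begin{lemma}\label{lem:fast}
For small $\omega$, both $\Xi$ and $\norm{Q(z)}_\infty$ are at most $C_\gamma\rho$, where $C_\gamma$ depends only on $\gamma$. As $N\to\infty$ and $\omega\to0$, we have $(u,h,\ell,g)=o(1)$ uniformly on $[0,\tau_*]$ and $\norm{q_F-Q(z)}_\infty=o(1)\rho$ uniformly on $[\tau_*,\infty)$.
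\end{lemma}
The proof is in Appendix~\ref{app:fast}.

It remains to compute $Q(z)$. Its value at the start of the tail is $\gamma^M$ times its value at the root. So up to an error $C_\gamma\gamma^M\rho$, we may take it to be zero. Consider a lock of length $n$ whose destination has mean value $y$. Since $y_1>\dots>y_n$, backward induction shows that $s_k$ has value $\gamma^{n+1-k}\max\{y,y_k\}$. The value of action $1$ at $s_k$ exceeds that of each other action by
\begin{equation}\label{eq:adv}
\gamma^{n+1-k}\big(\max\{y,y_{k+1}\}-y_k\big)\ \text{ if }k<n,\qquad\gamma(y-y_n)\ \text{ if }k=n.
\end{equation}
After $\tau_*$, the values of $\fT q$ on $\fU$, $\fJ$, $\fL$ and $\fV$ are therefore
\[
\iota\big(\max\{\bar q_\fV,1+\gamma\delta/4\}-c\big),\qquad0,\qquad\gamma\bar q_\fJ,\qquad2,
\]
up to errors that are arbitrarily small multiples of $\rho$ when $M,N$ are large and $\omega$ is small.

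Average \eqref{eq:ode} over each block and use \eqref{eq:means}. This gives \eqref{eq:R} with errors at most $(\frac25+\frac14)\delta\rho$ plus an arbitrarily small multiple of $\rho$, which proves (1). Statement (2) follows from \eqref{eq:means} and Lemmas~\ref{lem:ode} and~\ref{lem:fast}.

For (3), let $\rho=1$. If $v\le1-\delta$, then $\bar q_\fV\le1-4\delta/5$, and all differences \eqref{eq:adv} in the first lock are at most $-2\Delta$. If $v\ge1+\delta$, they are all at least $2\Delta$. The same holds in the second lock when $\ell\le\theta-\delta$ or $\ell\ge\theta+\delta$. Here $\Delta>0$ depends only on $\gamma,\delta,n,n'$. For large $M,N$ and small $\omega$, the corresponding differences for $q_t$ have the same signs and size at least $\Delta$, for every outcome of the episode.

The $\epsilon$-greedy policy then plays action $1$ with probability exactly $p_-$ or $p_+$ throughout the lock. For the softmax policy, $\norm{w_t}_2$ is bounded by a constant of the instance while $\rho=1$. So the probabilities of action $1$ tend to the same values, uniformly, as $\kappa_0\to\infty$. This proves (3).
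\end{proof}

\subsection{Proof of Theorem~\ref{thm:osc}}\label{sec:osc}
\begin{proof}
The reduced system oscillates when its rates are well separated.
\begin{lemma}\label{lem:cycle}
There are absolute constants $\delta_0,C>0$ with the following property. Let $\delta\le\delta_0$, $c=1$ and
\begin{equation}\label{eq:rates}
0<\lambda_-\le\delta^2,\qquad\beta_-=\delta,\qquad\lambda_+\ge1/\delta,\qquad\beta_+\ge\lambda_+/\delta.
\end{equation}
Suppose a path satisfies Theorem~\ref{thm:red}(1), and satisfies \eqref{eq:G} after $\tau_*$ while $\rho=1$. Then $\rho\equiv1$, each of $v>3/2$ and $v<0$ holds at arbitrarily late times, and the set $\{\tau:v(\tau)>1-\delta\}$ has upper density at most $C\delta$.
\end{lemma}
The proof is in Appendix~\ref{app:cycle}.

Take $c=1$ and $\delta\le\min\{\delta_0,\eta/(2C),1/4\}$. Take $k_J\ge\max\{1000/\delta,81/\eta^2\}$, and set $k_U\doteq\lfloor\delta^2/p_-^n\rfloor$. Then $\lambda_-\le\delta^2$. As $n\to\infty$,
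\[
\iota^2k_U\sim\tfrac14\gamma^2\delta^2(\gamma^2/p_-)^n\to\infty,\qquad\lambda_+\sim\delta^2(p_+/p_-)^n\to\infty.
\]
The first limit is where we use $\gamma^2>\epsilon/m$. Fix $n$ so that \eqref{eq:size} holds and $\lambda_+\ge1/\delta$. Then fix $n'$ with $\delta(p_+/p_-)^{n'}\ge\lambda_+/\delta$, and choose $\varphi$ so that $\beta_-=\delta$. Now \eqref{eq:rates} holds, and \eqref{eq:norm} gives \eqref{eq:near}.

Apply Theorem~\ref{thm:red} with $M\ge n+n'+3$, and work on the event that it provides. By Lemma~\ref{lem:cycle} and Theorem~\ref{thm:red}(2), the mean of $q_t$ over $\fV$ is infinitely often above $5/4$ and infinitely often below $1/4$. So $\{w_t\}$ does not converge.

The optimal value at the start of the tail has size at most $2\gamma^M/(1-\gamma)$. Up to this error, $q_*=2$ on $\fV$. At the last state of the first lock, again up to this error, $q_*$ equals $2\gamma$ for action $1$ and is at most $\gamma(1+\delta)$ for the others. For large $M$, Theorem~\ref{thm:red}(2) and (3) thus show that all steps of an episode are bad if it covers some $\tau\ge\tau_*$ with $v(\tau)\le1-\delta$.

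The remaining episodes cover a set of upper density at most $C\delta$. Every episode has between $M$ and $2M$ steps, and $\alpha_t/\alpha_{T_k}\to1$ within episodes. So the steps that are not bad have upper $\alpha_t$-weighted density at most $2C\delta\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}\label{sec:div}
\begin{proof}
Take $c=0$, a small absolute constant $\delta$, and $k_J$ as above. Set $k_U\doteq\lfloor\delta/p_+^n\rfloor$, so that $\lambda_+\le\delta$. Since $\gamma^2>p_+$, condition \eqref{eq:size} holds for large $n$. Take $n'=1$, choose $\varphi$ so that $\beta_+=\delta$, and apply Theorem~\ref{thm:red}.

At time $\tau_*$ we have
\begin{equation}\label{eq:cone}
u>-1/100,\qquad\max\{|h|,|\ell|,|g|\}<(1+u)/10,\qquad\rho<2(1+u).
\end{equation}
While \eqref{eq:cone} holds, $v\ge4u-(1+u)/2$. Hence
\[
\dot u\ge\frac{1+v}{2}-u-\delta\rho\ge\frac{1+3u}{4}-2\delta(1+u)\ge\frac{1+u}{5}.
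\]
Also $|\dot h|$, $|\dot\ell|$ and $|\dot g|$ are $O(\delta)(1+u)$, and so are at most $\dot u/20$. Thus the first two inequalities of \eqref{eq:cone} are preserved. Since $u$ increases, they give $\rho\le\max\{1,(1+u)/5\}$, so the third is preserved too.

Therefore \eqref{eq:cone} holds forever, $u\to\infty$, and $v-\delta\rho\to\infty$. Theorem~\ref{thm:red}(2) gives $\norm{w_t}_2\to\infty$. The statement about the second moment follows from Fatou's lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
\begin{proof}
Let $\fF_t$ be the history up to $S_t$, and let $H$ be the number of states. Let $i_k$ be any $\fF_{kH}$-measurable pair, and let $E_k$ be the event that $i_k$ is visited during $[kH,(k+1)H)$. By irreducibility and exploration, $\Pr(E_k|\fF_{kH})$ is at least a positive constant. The martingale $\sum_k\alpha_{(k+1)H}(\one_{E_k}-\Pr(E_k|\fF_{kH}))$ converges because $\sum_t\alpha_t^2<\infty$. Hence
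\begin{equation}\label{eq:visit}
\textstyle\sum_k\alpha_{(k+1)H}\one_{E_k}=\infty\quad\text{a.s.}
\end{equation}

(1) Write $q_*=Xw_*$. Put $d_t\doteq(q_t-q_*)(S_t,A_t)$ and $f_t(s)\doteq\max_a|(q_t-q_*)(s,a)|$. Then $\E[d_t^2|\fF_t]\ge p_-f_t(S_t)^2$. Since $\fT q_*=q_*$,
\[
2d_t\,(\fT q_t-q_t)(S_t,A_t)\le-d_t^2+\gamma^2\,\E[f_t(S_{t+1})^2|\fF_t,A_t].
\]
Let $Z_t\doteq\norm{w_t-w_*}_2^2-\gamma^2\alpha_tf_t(S_t)^2$. For large $t$, $Z_t\ge\frac12\norm{w_t-w_*}_2^2$. Replacing $\alpha_tf_t(S_{t+1})^2$ by $\alpha_{t+1}f_{t+1}(S_{t+1})^2$ costs $O(\alpha_t^2)(1+Z_t)$. Expanding $\norm{w_{t+1}-w_*}_2^2$ therefore gives
\[
\E[Z_{t+1}|\fF_t]\le Z_t-(p_--\gamma^2)\alpha_tf_t(S_t)^2+O(\alpha_t^2)(1+Z_t).
\]
By Lemma~\ref{lem:rs}, $\norm{w_t-w_*}_2$ converges and $\sum_t\alpha_tf_t(S_t)^2<\infty$ almost surely. In particular $w_{t+1}-w_t\to0$.

Let $i_k$ maximize $|q_{kH}-q_*|$. On the event that the limit is positive, full column rank keeps this maximum bounded away from zero for large $k$. Then \eqref{eq:visit} makes $\sum_t\alpha_tf_t(S_t)^2$ infinite. So this event is null.

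(2) The condition makes $K$, and hence $X$, invertible. Recursion \eqref{eq:dual} has the form of Lemma~\ref{lem:async} with
\[
\mathcal H\xi\doteq\fT K\xi+(I-K)\xi
\]
and step sizes $\alpha_t\one\{(S_t,A_t)=i\}$. Their sums are infinite by \eqref{eq:visit}. The noise comes from sampling $S_{t+1}$, so it is centered given $(\fF_t,A_t)$ and has size $O(\norm{\xi_t}_\infty)$. The map $\mathcal H$ fixes $K^{-1}q_*$. Its Lipschitz constant in the infinity norm is at most
\[
\gamma\norm{K}_\infty+\norm{K-I}_\infty\le\gamma+(1+\gamma)\norm{K-I}_\infty<1.
\]
Thus $\xi_t\to K^{-1}q_*$ almost surely.
\end{proof}

\section{Conclusion}

Near-greedy behavior keeps linear $Q$-learning bounded, but it does not make the algorithm converge in linear MDPs. Above the sharp threshold $\gamma^2=\epsilon/m$, it can fail even with features that are arbitrarily close to a lookup table in spectral norm. Closeness of the Gram matrix in the infinity norm does preserve convergence.

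Our instances are large worst-case constructions. Their loss is measured at the worst state, which is rarely visited, and we have not studied how often the mechanism arises in practice. We leave open the boundary case $\gamma^2=\epsilon/m$, the smallest dimension of a linear MDP in which oscillation occurs, and the best radius in Theorem~\ref{thm:conv}(2).

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{rs}]\label{lem:rs}
Let $Z_t,Y_t\ge0$ be adapted, and let $b_t\ge0$ be deterministic and summable. If $\E[Z_{t+1}|\fF_t]\le(1+b_t)Z_t+b_t-Y_t$, then almost surely $Z_t$ converges to a finite limit and $\sum_tY_t<\infty$.
\end{lemma}

\begin{lemma}[Proposition 4.4 of \citealp{ndp}]\label{lem:async}
Let $\mathcal H$ be a contraction in the infinity norm, and let
\[
\xi_{t+1}(i)=\xi_t(i)+\alpha_t(i)\big((\mathcal H\xi_t)(i)-\xi_t(i)+\nu_t(i)\big).
\]
Suppose the step sizes are adapted and nonnegative, with $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)^2<\infty$ almost surely. Suppose that, given the past, $\nu_t(i)$ has mean zero and variance $O(1+\norm{\xi_t}_\infty^2)$. Then $\xi_t$ converges almost surely to the fixed point of $\mathcal H$.
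\end{lemma}

The next lemma is a continuous-time form of the pseudo-contraction argument of \citet{liu25}.
\begin{lemma}\label{lem:comp}
Let $y$ be locally Lipschitz with $\dot y=R(\tau)(G(\tau)-y)$, where $R$ is diagonal with entries at least $r_0>0$. Suppose $\norm{G}_\infty\le\gamma\norm{y}_\infty+A(\tau)$ for a nonnegative nondecreasing $A$. Then
\[
\norm{y(\tau)}_\infty\le e^{-(1-\gamma)r_0\tau}\norm{y(0)}_\infty+A(\tau)/(1-\gamma).
\]
\end{lemma}
\begin{proof}
Fix $\tau$ and put $\bar A=A(\tau)/(1-\gamma)$. At almost every earlier time with $\norm{y}_\infty>\bar A$, the derivative of $\norm{y}_\infty$ equals that of a largest $|y_i|$. This is at most $-(1-\gamma)r_0(\norm{y}_\infty-\bar A)$. Integrating gives the claim.
\end{proof}

\section{Proofs in Section~\ref{sec:red}}

\subsection{Proof of Lemma~\ref{lem:ode}}\label{app:ode}
\begin{proof}
Constants here may depend on the instance and on $\alpha$, but not on $t_0$ or the behavior policy. Take $t_0$ large enough that $\alpha_0\le1$, and let $\Xi_k\doteq1+\max_{l\le k}\norm{\xi_{T_l}}_\infty$. Episodes have bounded length, so $\tau_k\to\infty$. For every outcome of episode $k$ and every step $t$ in it,
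\begin{equation}\label{eq:within}
\xi_t=\xi_{T_k}+O(\alpha_{T_k}\Xi_k),\qquad\alpha_t=\alpha_{T_k}+O(\alpha_{T_k}^2).
\end{equation}
Sum \eqref{eq:dual} over the episode, with $q_t$ and $\alpha_t$ frozen at time $T_k$. The conditional mean of this sum is $\alpha_{T_k}D_k(\fT q_{T_k}-q_{T_k})$. Hence
\[
\xi_{T_{k+1}}=\xi_{T_k}+\alpha_{T_k}D_k(\fT q_{T_k}-q_{T_k})+\Xi_k\zeta_k,\qquad\zeta_k=\alpha_{T_k}\nu_k+O(\alpha_{T_k}^2),
\]
where the $\nu_k$ are uniformly bounded martingale differences.

We have $\sum_k\alpha_{T_k}^2\le\sum_t\alpha_t^2$, which tends to zero as $t_0\to\infty$. Fix $\omega'>0$. By Doob's inequality, for large $t_0$ all partial sums of $\{\zeta_k\}$ have infinity norm at most $\omega'$ with probability at least $1-\eta$. Since $\Xi_k$ is nondecreasing, summation by parts then gives $\norm{\sum_{l<k}\Xi_l\zeta_l}_\infty\le2\omega'\Xi_k$ for all $k$.

Let $\xi(0)=0$, and give $\xi(\tau)$ the slope $R(\tau)(\fT q_{T_k}-q_{T_k})$ on $[\tau_k,\tau_{k+1})$. For $\tau$ in this interval and $t$ in episode $k$, the last bound and \eqref{eq:within} give
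\[
\norm{\xi_t-\xi(\tau)}_\infty\le\big(2\omega'+O(\alpha_0)\big)\,\Xi_k.
\]
When the factor in parentheses is at most $1/2$, this implies $\Xi_k\le2\,\Xi(\tau)$. Making that factor smaller still gives $\norm{q_t-q(\tau)}_\infty\le\omega\,\Xi(\tau)$. Since $\fT-I$ is $2$-Lipschitz in the infinity norm, \eqref{eq:ode} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fast}}\label{app:fast}
\begin{proof}
On each block $B$, the vectors $(K-I)\xi$ and $\fT q$ and the entries of $R$ are constant. So for $i\in B$, the deviation $y=\xi_i-\bar\xi_B$ satisfies $\dot y=R_{ii}(-y+e_i-\bar e_B)$ and $y(0)=0$. Hence $|y|\le4\omega\,\Xi$ and $|\xi_i|\le5\rho+4\omega\,\Xi$.

On $F$ we have $q=\xi$. By \eqref{eq:means}, $\norm{z}_\infty\le50\rho$. Hence $\norm{\fT_F(y,z)}_\infty\le\gamma\norm{y}_\infty+52\rho$ for every $y$. This gives $\norm{Q(z)}_\infty\le52\rho/(1-\gamma)$, and Lemma~\ref{lem:comp} gives
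\[
\norm{q_F}_\infty\le(52\rho+2\omega\,\Xi)/(1-\gamma).
\]
For small $\omega$, these bounds together yield $\Xi\le C_\gamma\rho$.

Now average \eqref{eq:ode} over the blocks. The rates there do not grow with $N$, so $(u,h,\ell,g)$ and $z$ move with speed at most $C'\rho$, where $C'$ does not depend on $N$. They start at zero. For large $N$, they therefore have size at most $C'N^{-1/2}$ on $[0,\tau_*]$.

Finally, $y=q_F-Q(z)$ satisfies $\dot y=R_F(G-y)$, where $R_F$ is the restriction of $R$ to $F$ and
\[
G=\fT_F(q_F,z)-\fT_F(Q(z),z)+e_F-R_F^{-1}\tfrac{d}{d\tau}Q(z).
\]
Lemma~\ref{lem:comp} with $r_0=c_FN$ gives
\[
\norm{y(\tau)}_\infty\le C_\gamma e^{-(1-\gamma)c_FN\tau}+\frac{2\omega C_\gamma+C'/(c_FN)}{1-\gamma}\,\rho(\tau).
\]
For $\tau\ge N^{-1/2}$, this is $o(1)\rho$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
\begin{proof}
We argue up to the first time that one of $u,h,\ell,g$ leaves $[-5,5]$. Until then $\rho=1$, the errors are at most $\delta$, and \eqref{eq:G} applies. The estimates below keep all four variables in $[-4,4]$, so that time never arrives. All $O(\cdot)$ constants are absolute, and $\delta$ is small.

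With $c=1$, each equation of \eqref{eq:R} has the form
\[
\dot y=\text{rate}\cdot(\text{target}+\text{error}-y).
\]
The targets of $u,h,\ell$ are $(v-1)^+$, $-u$ and $j$. Thus $y$ is a weighted average of its initial value and of the past values of target plus error. The initial value has weight $\exp(-\int\text{rate})$. We also use $\dot u=O(1)$, $\dot h=O(\beta)$, $\dot\ell=O(\beta)$, $\dot g=O(\lambda)$, and
\begin{equation}\label{eq:v}
\dot v=4\dot u+4\dot h+\lambda(2-v+e_4).
\end{equation}
Call a time \emph{ready} if
\[
|u|\le3\delta,\qquad|h|\le4\delta,\qquad|\ell|\le8\delta,\qquad-2\le g\le\delta.
\]
The time $\tau_*$ is ready. We follow the path from a ready time $s_0$ to a later ready time.

\tb{Step 1: the first lock opens.} Let $s_1>s_0$ be the first time that $v=1+2\delta$. Until then the target of $u$ lies in $[0,2\delta]$. So the three bounds on $u$, $h$ and $\ell$ persist, in that order. Hence $v=g+O(\delta)$ and $\dot g\ge\lambda_-/2$. It follows that $s_1-s_0\le7/\lambda_-$, and that $v>1-\delta$ holds for a total time $O(\delta/\lambda_-)$ in $[s_0,s_1]$.

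Put $\sigma(\tau)\doteq\int_{s_1}^\tau\beta$. Let $s_2,s_3,s_4$ be the times at which $\sigma$ equals $0.1-\sqrt\delta$, $0.1+\sqrt\delta$ and $2$. Since $\beta\ge\delta$, we have $s_4-s_1\le2/\delta$.

\tb{Step 2: $j$ is inflated.} Work on $[s_1,s_2]$, for as long as $v>1+\delta$ and $\ell<\theta-\delta$. Then $\lambda\ge1/(2\delta)$ and $\beta\le2\delta$, so \eqref{eq:v} reads $\dot v=\lambda(2-v+O(\delta))$. Thus $v$ increases whenever $v\le3/2$, which preserves the first condition. Moreover,
\[
|v-2|\le e^{-(\tau-s_1)/(2\delta)}+O(\delta).
\]
Solving for $u$, $h$ and $\ell$ in turn gives
\[
u=1-e^{-(\tau-s_1)}+O(\delta),\qquad h=e^{-\sigma}-1+O(\delta),\qquad\ell=\sigma e^{-\sigma}+O(\delta).
\]
In the last two formulas, the transient of $u$ contributes at most $\int\beta e^{-(\tau-s_1)}d\tau\le2\delta$. Since $\sigma e^{-\sigma}\le\theta-\sqrt\delta/2$ here, the second condition is preserved too. Finally, $s_2-s_1\ge1/(40\delta)$, so $u(s_2)=1+O(\delta)$ and $v(s_2)=2+O(\delta)$.

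\tb{Step 3: the second lock opens.} On $[s_2,s_3]$ the rate $\beta$ may take any value in its range, but $h$ and $\ell$ have total variation $O(\sqrt\delta)$. For as long as $v>1+\delta$, \eqref{eq:v} gives $v=2+O(\sqrt\delta)$. So this holds on the whole interval. It follows that
\[
u=1+O(\sqrt\delta),\qquad j=e^{-0.1}+O(\sqrt\delta),\qquad g=2-4e^{-0.1}+O(\sqrt\delta).
\]
Hence $d\ell/d\sigma=0.9e^{-0.1}+O(\sqrt\delta)$. Step 2 gave $\ell(s_2)=\theta-0.9e^{-0.1}\sqrt\delta+O(\delta)$. Therefore
\[
\ell(s_3)=\theta+0.9e^{-0.1}\sqrt\delta+O(\delta)>\theta+\delta.
\]

\tb{Step 4: $j$ is corrected and $v$ collapses.} Work on $[s_3,s_4]$, for as long as $\ell>\theta+\delta$. Then $\beta\ge\beta_+/2$, so the elapsed time is at most $4/\beta_+\le4\delta/\lambda_+$. Hence $u$ and $g$ change by $O(\delta)$. Solving in the variable $\sigma$ gives, up to $O(\sqrt\delta)$,
\[
j=e^{-\sigma},\qquad\ell=\sigma e^{-\sigma},\qquad d\ell/d\sigma=(1-\sigma)e^{-\sigma}.
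\]
So $\ell$ increases while $\sigma\le1/2$ and exceeds $1/4$ for $\sigma\in[1/2,2]$. The condition is therefore preserved. At $s_4$, up to $O(\sqrt\delta)$,
\[
u=1,\qquad h=e^{-2}-1,\qquad g=2-4e^{-0.1}=-1.619\ldots,\qquad v=-1.078\ldots
\]

\tb{Step 5: the system resets.} Let $s_5\doteq s_4+1/(20\lambda_-)$. Work on $[s_4,s_5]$, for as long as $-6<v<0$. Then $0<\dot g\le2\lambda_-(8+\delta)$. So $g$ rises by at most $0.81$ and stays in $[-1.7,-0.8]$.

The target of $u$ is zero, so $u=e^{-(\tau-s_4)}+O(\sqrt\delta)$. Up to $O(\sqrt\delta)$, the number $-h(\tau)$ is a weighted average of $1-e^{-2}$ and earlier values of $u$, all of which lie in $[u(\tau)-e^{-2},1]$. Hence $j\in[-1,e^{-2}]$ up to $O(\sqrt\delta)$. This gives $v=4j+g\in[-5.8,-0.2]$, and the condition is preserved.

Each third of $[s_4,s_5]$ has length at least $1/(60\delta^2)$, and the integral of $\beta$ over it is at least $1/(60\delta)$. After the first third, $|u|\le2\delta$. After the second, $|h|\le4\delta$ and so $|j|\le6\delta$. At the end of the last, $|\ell|\le8\delta$. Thus $s_5$ is ready.

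Throughout these steps, $|u|,|h|,|\ell|\le2$ and $|g|\le4$. In Step 2, the bound on $g=v-4j$ holds because $v\in[1,2]$ and $j\in[0,1]$ up to $O(\delta)$. By induction, the cycle repeats forever and $\rho\equiv1$. Each cycle contains a time with $v>3/2$ and a time with $v<0$. Its length is between $1/(20\lambda_-)$ and $O(1/\lambda_-)$. Within it, $v>1-\delta$ holds for time at most $O(\delta/\lambda_-)+2/\delta$, which is $O(\delta/\lambda_-)$ because $\lambda_-\le\delta^2$. This proves the density bound.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
Take an instance from either theorem with $\eta\le1/10$. We keep the MDP and construct new features $X'$ with $X'X'^\top=\vartheta^2K$ for a small $\vartheta>0$.

Let $B$ be the off-diagonal part of $K$. Entrywise, $0\le B\le K-I$, so $\norm{B}_2\le\norm{K-I}_2<1$. Thus $y\doteq(I-B)^{-1}\one$ is positive and satisfies $By<y$. For each $i<k$ with $B_{ik}>0$, create a \emph{shared} feature. It equals $\vartheta\sqrt{B_{ik}y_k/y_i}$ at pair $i$, equals $\vartheta\sqrt{B_{ik}y_i/y_k}$ at pair $k$, and is zero elsewhere. These features reproduce the off-diagonal part of $\vartheta^2K$. They contribute $\vartheta^2(By)_i/y_i<\vartheta^2K_{ii}$ to its diagonal.

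Give each pair $i$ further nonnegative \emph{private} features, chosen so that its row has sum $1$ and squared norm $\vartheta^2K_{ii}$. This is possible for small $\vartheta$. Indeed, with enough coordinates, a nonnegative vector of a given sum can have any positive Euclidean norm up to that sum.

Let $\psi$ be the point mass at the start of the tail for every shared feature. Only pairs in $\fU\cup\fJ\cup\fV$ have shared features, and they move to the tail with probability at least $1/2$. For small $\vartheta$, the shared features of each pair have total mass less than $1/2$. So the rest of its transition law is nonnegative, and we assign that rest, normalized, to each of its private features. The matrix $X'$ has full row rank, so $r$ lies in its column space. We have obtained a soft aggregation model.

Starting from zero, the update of $q_t$ depends on the features only through their Gram matrix. So $X'$ with learning rates $\alpha_t$ gives the same recursion for $q_t$ as $X$ with learning rates $\vartheta^2\alpha_t$, and the norms of the weights differ by the factor $1/\vartheta$. An $\epsilon$-softmax policy for $X'$ with constant $\kappa_0$ is then an $\epsilon$-softmax policy for $X$ with constant $\vartheta\kappa_0$. Both theorems therefore carry over.
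\end{proof}

\end{document}
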